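# A Short Proof of the Bicriteria Guarantee for Minimum-Cost Single-Source Unsplittable Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xie, Thakkar, He, McDaniel, and Burke reduced routing under binary cache capacities to minimum-cost single-source unsplittable flow and stated the following guarantee. If link costs are nonnegative and a feasible splittable flow exists, then for every integer $K\ge1$ one can find single-path routes in polynomial time that cost at most the optimum and load each link $e$ with less than $2^{1/K}c_e+\frac{2^{1/K}}{2(2^{1/K}-1)}\lambda_{\max}$. Here $c_e$ is the link capacity and $\lambda_{\max}$ is the largest demand. We prove this guarantee, with the same constants and within the same time bound, for a shorter algorithm. The proof is one induction and one geometric sum, and it cites only textbook facts about splittable flows. Earlier arguments control the cost through a separate phase that deletes flow from expensive paths. We show that this phase can be omitted.**

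***Index Terms*—cache network, unsplittable flow problem, minimum-cost flow, bicriteria approximation.**

## I. Introduction

When several servers in a network each hold the whole catalog, it remains to choose a server and a path for every request. Joining the servers to one virtual source turns this choice into the *minimum-cost single-source unsplittable flow problem (MSUFP)* [1]. Even deciding feasibility is NP-hard [2], so the usual goal is to match the optimal cost while overloading the links by a bounded amount.

The main theorem of Xie et al. [1, Theorem IV.7] gives such a guarantee for each integer $K\ge1$, extending Skutella's results for $K=1,2$ [3]. When demands are small relative to capacities, it yields optimal cost with a small relative overload. (Appendix B-B comments on the other theorem of [1].)

The existing arguments round the demands down, route the rounded demands, and then restore the true demands on the chosen paths. The delicate point is paying for the restored traffic. Both [1] and [3] prepare for it by *trimming* the initial flow along its most expensive paths, and later charge the restored traffic to the trimmed traffic.

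In this work, we show that no preparation is needed. If the flow for the rounded demands has *minimum* cost, then the missing demand can be restored along *any* paths in its support. With this observation, the bounds on cost and load follow from the same short induction.

### A. Related Work

**Rounding with exact cost:** Skutella [3], building on Kolliopoulos and Stein [4], treated demands that divide one another. His algorithm repeatedly rounds the capacities up, computes an integral flow, and removes paths for the smallest demands. He reached arbitrary demands through trimming. Xie et al. [1] used his algorithm as a subroutine on $K$ classes of geometrically rounded demands. We take the basic loop from [3], [4] and the classes from [1], [3].

**Rounding with additive overload:** Without costs, an overload of $\lambda_{\max}$ suffices [5], and Morell and Skutella gave a short proof of this [6]. Goemans conjectured that the cost can be preserved as well, which Rybin refuted in 2026 (see [7]). Kumar and Swamy [8] obtained a cost ratio of $1+\epsilon$ with overload $O(\log\frac1\epsilon)\lambda_{\max}$, and exact cost with overload $O(\log n)\lambda_{\max}$ for $n$ commodities. These bounds are incomparable with the one studied here, which has exact cost and an additive term independent of $n$.

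**Cost bounds from optimality:** Linhares and Swamy [9] derived cost guarantees for roundings that stay on the minimal face of an optimal solution. Swamy, Traub, Vargas Koch, and Zenklusen [10, Theorem 2.2] recast this as an elementary perturbation argument and applied it to two-sided errors in link loads. Our cost step adapts their perturbation to errors in the *demands*, where it requires no extra capacity and no lower bounds on the loads. We are not aware of an earlier use of it in place of trimming.

### B. Summary of Contributions

1) We prove the cost, load, and time bounds of [1, Theorem IV.7] for every $K\ge1$, under the same assumptions of nonnegative costs and splittable feasibility. No result on unsplittable flows is assumed.

2) Our algorithm has no trimming phase. It makes $n+1$ minimum-cost flow computations, and our bound on its operation count depends on neither $K$ nor the ratio between demands.

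3) The guarantee is proved for our algorithm, not for [1, Algorithm 2] as printed. A three-node example shows that the latter can exceed the optimal cost under an admissible output of its subroutine.

**Roadmap.** Section II sets up the problem, Section III gives the algorithm and its guarantee, Section IV compares the proof with earlier ones, and Section V concludes. *Complete proofs are in Appendix A.*

## II. Problem Formulation

### A. Network Model

Let $G=(V,E)$ be a directed graph with a source $s$, and let $m:=|V|+|E|$. Link $e$ has capacity $c_e\ge0$ and cost $w_e\ge0$. Commodity $i\in\{1,\dots,n\}$ has destination $d_i$ and demand $\lambda_i>0$. Let $\lambda_{\max}:=\max_i\lambda_i$.

For $\boldsymbol f\in\mathbb R^E$, write $w(\boldsymbol f):=\sum_e w_ef_e$. We identify a path $p$ with its 0/1 link vector. Vector inequalities, ceilings, and the addition of a scalar are taken link by link. Logarithms have base 2. As in [1], running times count operations on real numbers, including the floors, logarithms, and powers used to round the demands.

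### B. Model of Routing

A *flow for demands* $(\lambda_i)$ is a vector $\boldsymbol f\ge0$ whose net inflow at each node $v\ne s$ is $\sum_{i:d_i=v}\lambda_i$. Its *support* is $\{e:f_e>0\}$. It is *$\delta$-integral* if every $f_e$ is an integer multiple of $\delta$. We use two standard facts [11].

- **(F1) Decomposition.** A flow for $n\ge1$ commodities can be written, in $O(nm^2)$ time, as a sum of $n$ flows, one for each commodity. The support of the $i$-th flow contains an $s$–$d_i$ path.
- **(F2) Minimum-cost flow.** If some flow $\boldsymbol f\le\boldsymbol u$ meets given node demands, then a cheapest such flow can be found in $O(m^2\log^2m)$ time [12]. If $\boldsymbol u$ and the demands are integer multiples of $\delta$, then this cheapest flow can be taken $\delta$-integral.

### C. Problem: Unsplittable Routing at Optimal Cost

We assume that some flow $\boldsymbol f\le\boldsymbol c$ meets the demands, and let $\mathrm{OPT}$ be the least cost of such a flow. This is at most the cost of any unsplittable routing within the capacities. We seek $s$–$d_i$ paths $p_i$ whose cost $\sum_i\lambda_iw(p_i)$ is at most $\mathrm{OPT}$ and whose load $\sum_i\lambda_ip_i$ is not much larger than $\boldsymbol c$.

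## III. Algorithm Design

### A. Routing under Divisible Rounded Demands

Suppose that each demand $\lambda_i$ has been rounded down to a value $a_i$, and that each $a_i$ *divides* $a_{i+1}$, meaning that $a_{i+1}/a_i$ is an integer.

*Subroutine:* Given a flow $\boldsymbol f$ for the true demands, $\mathrm{Peel}(\boldsymbol f;a_1,\dots,a_n)$ stops if $n=0$. Otherwise it performs three steps:

1) set $\boldsymbol u:=a_1\lceil\boldsymbol f/a_1\rceil$;
2) compute a cheapest flow $\boldsymbol g\le\boldsymbol u$ for the demands $a_1,\dots,a_n$, taking it $a_1$-integral;
3) output any $s$–$d_1$ path $p_1$ in the support of $\boldsymbol g$, and call $\mathrm{Peel}(\boldsymbol g-a_1p_1;a_2,\dots,a_n)$.

The subroutine controls the load of the rounded demands and the cost of the *true* demands.

**Lemma III.1.** Let $\boldsymbol f$ be a flow for demands $\lambda_1,\dots,\lambda_n$. Let $0<a_i\le\lambda_i$ and $A>0$, and suppose that each term of $a_1,\dots,a_n,A$ divides the next. Then $\mathrm{Peel}(\boldsymbol f;a_1,\dots,a_n)$ outputs $s$–$d_i$ paths $p_i$ in the support of $\boldsymbol f$ such that

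$$\sum_{i=1}^n a_ip_i<\boldsymbol f+A\qquad\text{and}\qquad\sum_{i=1}^n\lambda_iw(p_i)\le w(\boldsymbol f).\tag{1}$$

### B. Bicriteria Approximation under Arbitrary Demands

*Proposed algorithm:* Fix an integer $K\ge1$, let $\rho:=2^{1/K}$, and set

$$k_i:=1+\lfloor K\log(\lambda_{\max}/\lambda_i)\rfloor,\qquad a_i:=\lambda_{\max}\rho^{-k_i}.\tag{2}$$

For $j=1,\dots,K$, define the class $S_j:=\{i:k_i\equiv j \pmod K\}$. Within a class, the rounded demands differ by powers of two, so the subroutine applies.

---

**Algorithm 1:** Unsplittable Routing without Trimming

**input:** An MSUFP instance and an integer $K\ge1$

**output:** Paths $(p_i)_{i=1}^n$

1. compute a cheapest flow $\boldsymbol f\le\boldsymbol c$ for the demands $(\lambda_i)_{i=1}^n$;
2. by (F1), write $\boldsymbol f=\sum_j\boldsymbol f_j$, where $\boldsymbol f_j$ is a flow for $(\lambda_i)_{i\in S_j}$ and is zero if $S_j$ is empty;
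3. for each nonempty $S_j$, run $\mathrm{Peel}$ on $\boldsymbol f_j$ and the values $(a_i)_{i\in S_j}$ in nondecreasing order.

---

**Theorem III.2.** Consider an MSUFP instance with nonnegative costs that has a feasible splittable flow. For every integer $K\ge1$, Algorithm 1 outputs $s$–$d_i$ paths $p_i$ such that

(i) $\displaystyle\sum_{i=1}^n\lambda_i\sum_{e\in p_i}w_e\le\mathrm{OPT}$, and

(ii) $\displaystyle\sum_{i:e\in p_i}\lambda_i<2^{1/K}c_e+\frac{2^{1/K}}{2(2^{1/K}-1)}\lambda_{\max}$ for every $e\in E$.

Its running time is $O(nm^2\log^2m+n\log n)$.

*Remark:* The running time is $O(n^{2.5}m^{2.5})$, which is the first term of the time bound in [1, Theorem IV.7]. The coefficient of $\lambda_{\max}$ in (ii) equals $\sum_{j=0}^{K-1}\rho^{-j}\le K$. Hence, for $\epsilon>0$ and $K=\lceil1/\log(1+\epsilon/2)\rceil$, every load is below $(1+\epsilon)c_e$ whenever $\lambda_{\max}\le\frac{\epsilon}{2K}\min_ec_e$. This is the $(1+\epsilon,1)$-approximation that [1] applies to cache networks.

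## IV. Comparison with Existing Proofs

The cost argument in [1] has a gap (Appendix B-A). It can be repaired by trimming as in [3], along the most expensive paths of the whole acyclic support. The repaired argument is the simplest earlier proof known to us, and Table I compares it with ours.

**TABLE I. Steps needed for the guarantee**

| Task | [1] together with [3] | This paper |
|---|---|---|
| Pass to rounded demands | Cancel cycles, repeatedly find and trim a most expensive path, and bound the number of repetitions | No separate step |
| Pay for restored demand | Compare surviving paths with trimmed paths, then charge each commodity | One perturbation of $\boldsymbol g$ |
| Bound the load of a class | A separate theorem of [3], bounding the load without the largest commodity on each link | Inequality (4), in the same induction |
| Combine the classes | Treat the largest commodity of each class on each link separately, then sum | Sum directly |

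The geometric rounding and the use of integral flows are common to both proofs. The saving comes from requiring $\boldsymbol g$ to be optimal, where [3] only requires that the cost not increase. This makes each step of the subroutine more expensive, but the total time stays within the bound of [1].

## V. Conclusion

We proved the bicriteria guarantee of [1] for MSUFP from flow decomposition and the integrality of minimum-cost flows. An optimal flow for the rounded demands already accounts for the cost of restoring them, so trimming can be dropped from both the algorithm and its analysis.

## APPENDIX A
## SUPPORTING PROOFS

### A. Proof of Lemma III.1

*Proof.* We use induction on $n$. For $n=0$, (1) holds because $A>0$ and flows and costs are nonnegative.

Let $n\ge1$. Scaling the $i$-th part of $\boldsymbol f$ in (F1) by $a_i/\lambda_i$ gives a flow for $(a_i)$ that is at most $\boldsymbol f\le\boldsymbol u$. So $\boldsymbol g$ exists by (F2), and $p_1$ exists by (F1). As $\boldsymbol g$ is $a_1$-integral, $\boldsymbol g-a_1p_1$ is nonnegative and hence is a flow for $a_2,\dots,a_n$.

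Apply the induction hypothesis to this flow, with true and rounded demands both equal to $a_2,\dots,a_n$, and add $a_1p_1$ back. All the paths then lie in the support of $\boldsymbol g$, which lies in that of $\boldsymbol f$ because $u_e=0$ whenever $f_e=0$. Moreover, $\boldsymbol z:=\sum_{i=1}^na_ip_i$ satisfies

$$\boldsymbol z<\boldsymbol g+A\le\boldsymbol u+A,\qquad w(\boldsymbol z)\le w(\boldsymbol g).\tag{3}$$

*Load.* Both $z_e-A$ and $u_e$ are integer multiples of $a_1$, so the strict inequality in (3) gives

$$z_e-A\le u_e-a_1<f_e.\tag{4}$$

*Cost.* Let $\boldsymbol h:=\sum_i(\lambda_i-a_i)p_i\ge0$ be the restored traffic. The vector $\boldsymbol f-\boldsymbol h$ has the same net inflows as $\boldsymbol g$ and is at most $\boldsymbol u$. It can be negative only on links of the paths $p_i$, and $\boldsymbol g$ is positive on those links. Hence, for small $t>0$,

$$(1-t)\,\boldsymbol g+t\,(\boldsymbol f-\boldsymbol h)$$

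is a flow for $(a_i)$ that is at most $\boldsymbol u$. Since $\boldsymbol g$ is a cheapest such flow, $w(\boldsymbol g)\le w(\boldsymbol f-\boldsymbol h)$. Together with (3), this gives

$$\sum_i\lambda_iw(p_i)=w(\boldsymbol z)+w(\boldsymbol h)\le w(\boldsymbol g)+w(\boldsymbol h)\le w(\boldsymbol f).\qquad\square$$

### B. Proof of Theorem III.2

*Proof.* By (2), $k_i\ge1$ and $a_i<\lambda_i\le\rho a_i$. Let $A_j:=\lambda_{\max}\rho^{-j}$. Each $i\in S_j$ has $k_i=j+qK$ for some integer $q\ge0$, so $a_i=A_j/2^q$. Thus Lemma III.1 applies to $S_j$ with $A=A_j$.

Summing its cost bound over the classes gives $\sum_i\lambda_iw(p_i)\le w(\boldsymbol f)=\mathrm{OPT}$, which is (i). Summing its load bound gives

$$\sum_i\lambda_ip_i\le\rho\sum_ia_ip_i<\rho\sum_{j=1}^K(\boldsymbol f_j+A_j)=\rho\boldsymbol f+\rho\lambda_{\max}\frac{1-\rho^{-K}}{\rho-1},$$

which implies (ii) because $\boldsymbol f\le\boldsymbol c$ and $\rho^{-K}=1/2$.

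The algorithm sorts the commodities by class and rounded demand, and performs one decomposition, $n+1$ minimum-cost flow computations, and $n$ path searches. Empty classes are never visited. By (F1) and (F2), the total time is $O(nm^2\log^2m+n\log n)$. □

## APPENDIX B
## ADDITIONAL EXPLANATIONS

Nothing in this appendix is needed for Theorem III.2.

### A. Why the Algorithm Differs from That of [1]

Algorithm 2 of [1] trims each commodity within a fixed path decomposition. Its analysis, at [1, (28)], assumes that the subroutine returns one of that commodity's remaining paths. The subroutine works with link totals, however, and may join pieces of different paths.

For an example, take $K=1$ and the following network on nodes $s,v,d$. Parallel links can be subdivided if desired.

| Link | Endpoints | Cost | Capacity |
|---|---|---|---|
| $e_1$ | $s\to v$ | 0 | 3 |
| $e_2$ | $s\to v$ | 1 | 4 |
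| $e_3$ | $v\to d$ | 0 | 4 |
| $e_4$ | $v\to d$ | 1 | 3 |

Two commodities have destination $d$ and demands $\lambda_1=3$ and $\lambda_2=4$. Every feasible flow saturates all four links and costs 7. In particular, routing commodity 1 on $e_1e_4$ and commodity 2 on $e_2e_3$ is optimal and already unsplittable.

Starting from this solution, [1, Algorithm 2] rounds both demands to 2 and leaves 2 units on each link. The subroutine may then return $p_1=e_1e_3$ and $p_2=e_2e_4$, which satisfies both conclusions of [1, Lemma IV.6]. With the true demands restored, the cost is $3\cdot0+4\cdot2=8>7$.

On this instance, our subroutine rounds all four capacities up to 4 and routes both commodities on $e_1e_3$. The cost is 0, and the load of 7 is below the bound in (ii), which is at least 10.

### B. The Other Theorem of [1]

Theorem IV.4 of [1] states a $(1-1/e)$-approximation for content placement under unlimited link capacities. Its objective is $F_{\mathrm{RNR}}=|V|w_{\max}\Lambda-C_{\mathrm{RNR}}$, where $\Lambda$ is the total request rate and $w_{\max}$ bounds the least routing cost between any two nodes.

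In $C_{\mathrm{RNR}}$, each unit of request rate pays between $0$ and $w_{\max}$. Every feasible solution of [1, (2)] therefore satisfies

$$(|V|-1)\,w_{\max}\Lambda\le F_{\mathrm{RNR}}\le|V|\,w_{\max}\Lambda.$$

Since $2/3>1-1/e$, the stated ratio holds for every feasible solution once $|V|\ge3$. This is why we treat Theorem IV.7 as the main theorem of [1].
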